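# On the Price of an Overconfident Prior in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors from offline models shorten the cold start of *online learning to rank (OLTR)*, but someone must decide how many observations they are worth. We ask how far this number can be overstated. For any pair of true and assumed beta priors with parameters at least one, we determine the exact order of the Bayes regret of Thompson sampling and BayesUCB in the document-based and cascade models. The regret has the optimal order $\log^2 n$ up to a sharp threshold and is polynomial beyond it. A list of length $K$ tolerates overconfidence by a factor of about $K+1$. In the cascade model, BayesUCB tolerates strictly more than Thompson sampling.

## 1 INTRODUCTION

An OLTR agent shows $K$ out of $L$ items to each of $n$ users and learns from their clicks. Kveton et al. (2022) start the agent from a beta prior on each item and run BayesUCB (Kaufmann et al., 2012) or *Thompson sampling (TS)* (Thompson, 1933). They prove one Bayes regret bound for both algorithms, in both the document-based and cascade models. It assumes a correct prior and improves as the prior narrows.

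An offline model, however, supplies a score and not a width. Kveton et al. count each of ten trained rankers as one observation, although the rankers share most of their training data. With a hundred rankers, the prior would be much narrower and hardly more accurate. The guarantee that they sketch for pseudo-count errors of size $\varepsilon$ is an extra $O(\varepsilon n^2)$ regret, which is vacuous for a fixed error and a long horizon. So how strong can a prior be made before the regret changes its order? Does the answer depend on the list length, the click model, or the algorithm?

It depends on all three. Suppose that the attraction probabilities are drawn from $\mathrm{Beta}(a,b)$ and the agent assumes $\mathrm{Beta}(\alpha,\beta)$. We make three contributions.

First, in the document-based model, both algorithms are within a constant factor of the Bayes-optimal policy, which knows the true prior, if and only if
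$$\beta\le (K+1)b+1 .$$
Otherwise their regret is $\Theta(n^{1-((K+1)b+1)/\beta})$. The parameters $a$ and $\alpha$ play no role. Theorem 1 also allows a different prior for every item.

Second, the cascade model separates the algorithms (Theorem 2). The threshold of BayesUCB rises to $(K+1)b+K$. That of TS does not move, but TS acquires a new exponent, which leaves zero quadratically instead of linearly (Corollary 3).

Finally, we find the strongest priors that are safe when the truth is only known to have a bounded density (Corollary 4).

## 2 SETTING

Let $[K]=\{1,\dots,K\}$ and $v^+=\max\{v,0\}$. We fix $1\le K<L$ and the priors, and let $n$ grow. Positive constants $c,C$, and those in $O$, $\Omega$, and $\Theta$, may depend on $K$, $L$, and the priors. They never depend on $n$ or on the problem instance.

Item $i$ attracts the user with probability $\theta_i$, independently across items and rounds. It is convenient to work with the *skip probability* $x_i=1-\theta_i$. In round $t$, the agent shows a list $I_t$ of $K$ distinct items. A click model determines which items are *observed*, as a click or a skip, and the loss $\ell(I_t)$.

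The instance is drawn from the *true prior* $P_*$, while the agent uses $P_0$:
$$P_*(\theta)=\prod_{i=1}^L\mathrm{Beta}(\theta_i;a_i,b_i),\qquad P_0(\theta)=\prod_{i=1}^L\mathrm{Beta}(\theta_i;\alpha_i,\beta_i).$$
All $4L$ parameters are at least $1$. The *Bayes regret* is $R(n)=\mathbb E\big[\sum_{t=1}^n(\ell(I_t)-\min_I\ell(I))\big]$ with $\theta\sim P_*$. Our upper bounds use only that
$$\text{the joint density of }x\text{ is at most }C\textstyle\prod_i x_i^{b_i-1}.\tag{1}$$

A *trap* is a tuple $(h;i_1,\dots,i_K)$ of distinct items. We think of $S=\{i_1,\dots,i_K\}$ as occupying the list while a better item $h$ stays hidden. The *weight* of the trap is
$$B=b_h+b_{i_1}+\dots+b_{i_K}.$$

## 3 ALGORITHMS

We study the algorithms of Kveton et al. (2022) unchanged, restated for skip probabilities. An item is in *state* $(s,f)$ if it has been observed $s$ times and skipped $f$ times. The agent's posterior of $x_i$ is then $\mathrm{Beta}(\beta_i+f,\alpha_i+s-f)$.

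In round $t$, each item gets an *index* $X_{i,t}$. In TS, it is an independent posterior sample. In BayesUCB, it is the posterior $\delta$-quantile with $\delta=1/n$. The agent ranks all items by ascending index, breaks ties in a fixed order, and shows the first $K$.

Let $T_{i,t}$ be the number of observations of item $i$ before round $t$. We let each item read its observations from its own i.i.d. sequence, and write $F_{i,s}\sim\mathrm{Bin}(s,x_i)$ for the number of skips among the first $s$ entries. The symbols $\mathbb P_t$ and $\mathbb E_t$ condition on $x$ and the history before round $t$.

## 4 DOCUMENT-BASED CLICK MODEL

We begin with the simpler model. The proof carries a few extra parameters so that Section 5 can reuse it.

### 4.1 Click Model

In the *document-based click model (DCTR)* (Craswell et al., 2008), every shown item is observed. The reward is the number of clicks, so $\ell(I)=\sum_{i\in I}x_i$.

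### 4.2 Regret Bound

Technical lemmas and standard facts (F1)–(F4) are in Appendix A.

**Theorem 1.** *In the DCTR, both* BayesUCB *and* TS *have* $R(n)=\Theta(n^{\kappa}+\log^2n)$*, where*
$$\kappa=\kappa_{\rm DCTR}=\max_{\rm traps}\Big(1-\frac{B+1}{\beta_h}\Big)^+ .$$

Every policy has $\Omega(\log^2 n)$ regret, even if it knows $P_*$ (Lemma 8). So when $\kappa=0$, misspecification costs at most a constant factor.

The threshold arises as follows. All $K+1$ items of a trap have skip probabilities near $\epsilon$ with probability about $\epsilon^{B}$. If $S$ is tried first, TS waits about $\epsilon^{-\beta_h}$ rounds before trying $h$, and loses $\epsilon$ in each. The product $\epsilon^{B+1-\beta_h}$ diverges as $\epsilon\to0$ exactly when $\beta_h>B+1$. A longer list is safer because more good items are needed to hide a better one.

### 4.3 Proof of Theorem 1

By Lemma 8, it remains to prove the upper bound and, for $\kappa>0$, the bound $\Omega(n^\kappa)$.

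**Upper bound:** Condition on $x$, whose entries are almost surely distinct. A suboptimal set $S$ defines a trap: sort $S$ by ascending $x_i$, and let $h$ be the best item outside $S$. Write
$$z_k=x_{i_k},\qquad \Delta=z_K-x_h,\qquad y=(x_h+z_K)/2,\qquad\beta=\beta_h .$$
We *charge* $\Delta$ to each round that shows $S$, in any order. The regret of that round is at most $K$ times its charge. So it suffices to fix a trap and bound its expected charge on $\mathcal D=\{z_1<\dots<z_K,\ x_h<z_K\}$. Integrating out $z_1,\dots,z_{K-1}$ in (1) and using $x_h\le y\le z_K\le2y$, we get for any $g\ge0$
$$\mathbb E[g(x_h,y)\mathbb 1\{\mathcal D\}]\le C\int_0^1y^{B-2}\int_0^yg(u,y)\,du\,dy.\tag{2}$$

*Step 1: Stuck rounds.* A round that shows $S$ is *stuck* if $X_{i_K,t}>y$. Then also $X_{h,t}>y$. Let $\bar s=\lceil C\Delta^{-2}\log n\rceil$, with $C$ so large that Lemma 5 applies with $\epsilon=\Delta/2$. Item $i_K$ is observed whenever $S$ is shown. Hence, in expectation, at most $\bar s+1$ rounds show $S$ without being stuck, and at most one stuck round has $T_{h,t}\ge\bar s$.

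Let $D_{s,f}$ be the expected charge, given $x$, of the stuck rounds where $h$ is in state $(s,f)$. Let $G$ be the posterior distribution function of $x_h$ in that state, and $p_{s,f}=\mathbb P(F_{h,s}=f\mid x)$. We claim that, with $d=1$,
$$D_{s,f}\le C\,y^{d-1}\Delta\,p_{s,f}\min\{n,1/G(y)\}.\tag{3}$$
The bound with $n$ holds because the state is visited only if $F_{h,s}=f$. In BayesUCB, a stuck round requires $G(y)<1/n$, so (3) follows.

For TS, we use the comparison of Agrawal and Goyal (2013). Let $A_t$ be the event that round $t$ would be stuck if $h$ were deleted from the ranking. It contains the event that the round is stuck. Under $\mathbb P_t$ it is independent of $X_{h,t}$. On $A_t\cap\{X_{h,t}\le y\}$, item $h$ is shown. Thus, in state $(s,f)$,
$$G(y)\,\mathbb P_t(\text{stuck})\le\mathbb P_t(h\text{ is observed}).\tag{4}$$
Item $h$ is observed at most once in this state, and only if $F_{h,s}=f$. Summing (4) over $t$ gives (3). The remaining steps hold for any $d\ge1$.

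*Step 2: Benign states.* Define
$$\rho=\frac{f+1}{(s+1)y}.$$
If $\rho\le1$, then $G(y)\ge c$ by Lemma 6(b). So these states with $s<\bar s$ are charged at most $C\Delta\bar s$ in total. Together with the rounds set aside in Step 1, this is at most $C\min\{n\Delta,\Delta^{-1}\log n\}$, whose mean is $O(\log^2n)$ by (2).

*Step 3: Pessimistic states.* Now let $\rho>1$. Instances with $y<1/n$ are charged at most $n\Delta\le2$. For the others, we integrate (3) over $x_h$ with $y$ fixed, so that $\rho$ and $G(y)$ are fixed and $\Delta=2(y-x_h)$. As a function of $x_h$, $(s+1)p_{s,f}$ is the $\mathrm{Beta}(f+1,s-f+1)$ density. By (2) and Lemma 6(a, d), any family of pessimistic states, which may depend on $y$, has mean charge at most
$$C\int_{1/n}^1y^{B+d-2}\,\Sigma(y)\,dy,\qquad\Sigma(y)=\sum_{(s,f)}\frac{\rho^{\beta-1}}{(s+1)\max\{1,f-sy\}}.\tag{5}$$
Here $0\le f\le s<n$, and $\rho>1$ implies $f-sy>-1$. Two harmonic sums show that
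$$\text{the states with }1<\rho\le M\text{ contribute at most }CM^{\beta-1}\log^2n\text{ to }\Sigma(y).\tag{6}$$
For $\beta=1$, this covers all states. Let $\beta>1$. If $\rho>4$, then $\max\{1,f-sy\}\ge(f+1)/4$. Moreover,
$$\sum_{f\le s}\frac{\rho^{\beta-1}}{f+1}=((s+1)y)^{1-\beta}\sum_{f\le s}(f+1)^{\beta-2}\le Cy^{1-\beta}.$$
Hence $\Sigma(y)\le C(\log^2n+y^{1-\beta}\log n)$. If $\beta\le B+d$, then (5) is $O(\log^2n)$ and this trap is done.

*Step 4: Only few skips matter.* Let $\beta>B+d$, so that $\kappa>0$. Fix an integer $f_0>3\beta/\kappa$ and let $M=6n^{3/f_0}$. By (5) and (6), the states with $1<\rho\le M$ have mean charge $O(n^\kappa)$. If $\rho>M$ and $f\ge f_0$, then
$$p_{s,f}\le(esy/f)^f\le(2e/\rho)^f\le n^{-3}.$$
There are at most $n^2$ states, so these are charged $O(1)$. What remains are states with $\rho>1$ and $f<f_0$. For them, put $q=s+1$ and $\gamma=\beta+f$. By the binomial formula and Lemma 6(c),
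$$p_{s,f}\le(qy)^f,\qquad G(u)\ge c\,(qu)^\gamma\quad\text{for }u\le y.\tag{7}$$

*Step 5: The exponent.* By (2), (3), (7), and the substitution $v=qy$, a remaining state has mean charge at most
$$Cq^{-(B+d)}\int_0^\infty v^{B+d-1}\min\{nv^f,v^{-\beta}\}\,dv\le Cq^{-(B+d)}n^{(\beta-B-d)/\gamma}.$$
The integral is split at $v=n^{-1/\gamma}$. Summing over $q$ and $f<f_0$ gives $O(n^{1-(B+d)/\beta})$.

**BayesUCB lower bound:** Take a trap that attains $\kappa>0$. Its weight does not depend on the order of its items, so $\beta=\beta_h$ is the largest of their $\beta_i$. The initial index of item $i$ is $\Theta(n^{-1/\beta_i})$. Relabel the trap so that $h$ is its last-ranked item in round $1$. The index of $h$ is then $y_0=\Theta(n^{-1/\beta})$.

Let $v=y_0/(4\beta+4)$ and $\epsilon=v/(4K)$. Consider the instances with $x_h\le\epsilon/2$, with $x_i\in[\epsilon,2\epsilon]$ on $S$, and with $x_j\ge1/2$ elsewhere. They have probability $\Omega(\epsilon^B)$.

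By (F3), with probability at least $1/2$ we have $F_{i,s}\le vs$ for all $i\in S$ and all $s$. On this event, every $i\in S$ stays ahead of $h$. Indeed, until $i$ is skipped, its index does not increase. Afterwards its posterior mean is at most $(\beta+1)F_{i,s}/s\le y_0/4$, so its index is at most $y_0/2$ by Markov's inequality.

Thus $h$ is never shown. A list without $h$ has regret at least $\epsilon^d/2$, where $d=1$. Therefore $R(n)=\Omega(n\epsilon^{B+d})=\Omega(n^\kappa)$.

**Thompson sampling lower bound:** Take a trap that attains $\kappa>0$. Set $f=0$, $\gamma=\beta_h+f>1$, and $u_k=1/\gamma$. For a small constant $\xi\le1/2$, consider the instances with
$$z_k\in[\xi n^{-u_k},2\xi n^{-u_k}],\qquad x_h\in[\tfrac14\xi n^{-u_K},\tfrac12\xi n^{-u_K}],\qquad\theta_j\le\tfrac1{16L}\ \text{ outside the trap}.\tag{8}$$
They have probability $\Omega(n^{-b_hu_K-\sum_kb_{i_k}u_k})$.

Let $s_0$ be a large constant and $t_0=f+Ks_0$. Let $E$ be the following event. The first $f$ rounds show $(h,i_1,\dots,i_{K-1})$. Then, for each $k$, the next $s_0$ rounds show $S$ with $i_k$ first. In these $t_0$ rounds, all observations of $h$ are skips and all others are clicks. Only finitely many states occur, and every list has positive probability in each of them. So $\mathbb P(E\mid x)=\Omega(x_h^f)$. From now on we condition on $x$ and $E$, and $c,C$ do not depend on $s_0$ or $\xi$.

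The rounds after $t_0$ are *regular* until the first round at whose start one of these conditions fails:

1. Item $h$ is in state $(f,f)$.
2. Each $i\in S$ was skipped in at most a fraction $8Kx_i$ of its observations.
3. Each item outside the trap was skipped in at least half of its observations.

By (F3), applied to the unread observations, conditions 2 and 3 each fail with probability at most $1/8$. Let $H$ be the expected number of regular rounds where $h$ is observed. If $H\le1/4$, then all rounds after $t_0$ are regular with probability at least $1/2$.

In a regular round, each $j\notin S$ has posterior mean at least $2c_0=\min\{1/2,\min_i\beta_i/(\alpha_i+\beta_i)\}$. So $\mathbb P_t(X_{j,t}>c_0)\ge c_0$. For $i\in S$, and for large $s_0$ and $n$, (F2) and Markov's inequality give
$$\mathbb E_t[X_{i,t}^\gamma]\le C(T_{i,t}^{-\gamma}+x_i^\gamma),\qquad\mathbb P_t(X_{i,t}\le c_0)\ge1/2.\tag{9}$$
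Hence each $i\in S$ is observed with probability at least $c$, and $T_{i,t}$ keeps any one value for at most $C$ regular rounds in expectation.

Item $h$ is shown only if $X_{h,t}<X_{i,t}$ for some $i\in S$, and $\mathbb P_t(X_{h,t}\le u)\le Cu^\gamma$. Summing (9) over the regular rounds yields
$$H\le C\sum_{s\ge s_0}s^{-\gamma}+C\sum_{k=1}^Knz_k^\gamma\le C(s_0^{1-\gamma}+\xi).$$
Choose $s_0$ and $\xi$ so that $H\le1/4$. Then, given $E$, an expected $\Omega(n)$ rounds do not show $h$, and each has regret $\Omega(n^{-1/\gamma})$. Multiplying by the probabilities of (8) and $E$ gives $R(n)=\Omega(n^{1-(B+1)/\beta_h})$. ∎

## 5 CASCADE MODEL

### 5.1 Click Model

In the *cascade model (CM)* (Craswell et al., 2008; Kveton et al., 2015), the user scans the list and leaves at the first click. A shown item is therefore observed with probability $\prod x_j$, where the product is over the items above it. The loss is the probability of no click, $\ell(I)=\prod_{i\in I}x_i$.

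### 5.2 Regret Bound

For a trap and an integer $f\ge0$, let $\gamma=\beta_h+f$, $r=1-1/\gamma$, and, with $0^0=1$,
$$\phi=\frac1\gamma\Big[r^{K-1}(\beta_h-b_h-1)-\sum_{k=1}^Kr^{k-1}b_{i_k}\Big].$$

**Theorem 2.** *In the CM,* BayesUCB *has* $R(n)=\Theta(n^{\kappa_{\rm UCB}}+\log^2n)$ *and* TS *has* $R(n)=\Theta(n^{\kappa_{\rm TS}}+\log^2n)$*, where*
$$\kappa_{\rm UCB}=\max_{\rm traps}\Big(1-\frac{B+K}{\beta_h}\Big)^+,\qquad\kappa_{\rm TS}=\max_{\rm traps}\ \max_{f\ge0}\ \phi^+ .$$

We use two properties of $\phi$. First, since $r^{k-1}\ge r^{K-1}$,
$$\gamma\phi\le r^{K-1}(\beta_h-B-1),\qquad\lim_{f\to\infty}\gamma\phi=\beta_h-B-1.\tag{10}$$
So the maximum over $f$ is attained, and it is positive exactly when $\beta_h>B+1$. Second, let $w_k=1+b_{i_k}$ for $k<K$ and $w_K=1+b_{i_K}+b_h+f$. Since $\gamma-\sum_kr^{k-1}=r^{K-1}(\gamma-1)$,
$$\phi=1-\frac1\gamma\sum_{k=1}^Kr^{k-1}w_k.\tag{11}$$

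**Corollary 3.** *Let* $K\ge2$*. If* $\kappa_{\rm DCTR}=0$*, then all three exponents vanish. Otherwise*
$$\kappa_{\rm UCB}<\kappa_{\rm TS}<\kappa_{\rm DCTR}.$$
*If all* $b_i=b$ *and all* $\beta_i=(K+1)b+1+\eta$*, then* $\kappa_{\rm TS}\sim\eta^2/(2K(K-1)b)$ *as* $\eta\downarrow0$*.*

*Proof.* By (10), $\kappa_{\rm TS}$ and $\kappa_{\rm DCTR}$ vanish together, and otherwise $\kappa_{\rm TS}<\kappa_{\rm DCTR}$. By (11) with $f=0$, $\phi>1-(B+K)/\beta_h$. This gives the claims on $\kappa_{\rm UCB}$.

For the last claim, let $u=1/\gamma$. We have $\gamma\phi\le\eta-bu$, so only $u<\eta/b$ matters. There $\phi=\eta u-\frac12K(K-1)bu^2+O(\eta^3)$. The admissible values of $u$ are $O(\eta^2)$ apart, so we may maximize the quadratic. ∎

The algorithms differ because BayesUCB keeps a plausible item in the list until it is examined. In TS, a lucky sample must coincide with a user who scans far enough. This pushes the polynomial regime of TS all the way down to the DCTR threshold. Near that threshold, the regret comes from histories where the hidden item was unluckily skipped about $K(K-1)b/\eta$ times.

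### 5.3 Proof of Theorem 2

We keep the notation of Section 4.3, and let $\pi_k=z_1\cdots z_k$ and $\pi_0=1$. The symbol $\kappa$ now denotes the exponent of the algorithm at hand.

**Upper bound:** A round that shows $S$ has regret at most $\pi_K(1-(x_h/z_K)^K)\le K\Delta\pi_{K-1}$. We charge it $\Delta\pi_{K-1}$. We now call it *stuck* if $X_{i_K,t}>y$ and $X_{i_k,t}>z_k/2$ for all $k$.

In any ordering of $S$, item $i_k$ is observed with probability at least $\pi_K/z_k$. So at most $sz_k/\pi_K$ rounds, in expectation, show $S$ while $T_{i_k,t}<s$. We combine this with Lemma 5 twice. With $s=\bar s$, the rounds with $X_{i_K,t}\le y$ are charged at most $C\Delta\bar s$. With $s=\lceil Cz_k^{-1}\log n\rceil$, the rounds with $X_{i_k,t}\le z_k/2$ are charged at most $C\log n$, because $\Delta\pi_{K-1}\le\pi_K$. Thus the rounds set aside in Step 1 obey the same bound as before.

For BayesUCB, the count of stuck rounds is bounded as before, and $\pi_{K-1}\le(2y)^{K-1}$. So (3) holds with $d=K$, and Steps 2 to 5 give the claim.

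For TS, define $A_t$ as before. On $A_t\cap\{X_{h,t}\le y\}$, only $i_1,\dots,i_{K-1}$ can be ahead of $h$. On $A_t\cap\{X_{h,t}\le z_k/2\}$, only $i_1,\dots,i_{k-1}$ can. So (4) becomes
$$\max\Big\{\pi_{K-1}G(y),\ \max_k\pi_{k-1}G(z_k/2)\Big\}\,\mathbb P_t(\text{stuck})\le\mathbb P_t(h\text{ is observed}).\tag{12}$$
The factor $\pi_{K-1}$ in the first term cancels against the charge, and (3) holds with $d=1$. Steps 2 to 4 apply, because $\beta>B+1$ implies $\kappa>0$ by (10).

We replace Step 5. Let $\zeta_k=nq^\gamma\pi_{k-1}z_k^\gamma$. Since $z_k/2\le y\le z_K$, (7) and the second term in (12) give
$$D_{s,f}\le\frac{Cn\,\pi_K\,(qz_K)^f}{\max\{1,\zeta_1,\dots,\zeta_K\}}.$$
Integrating over $x_h<z_K$ under (1), the mean charge of the state is at most
$$Cnq^f\int_{(0,1)^K}\frac{\prod_kz_k^{w_k-1}}{\max\{1,\zeta_1,\dots,\zeta_K\}}\,dz.\tag{13}$$
We may assume $0<\phi\le\kappa$. Indeed, if $\phi\le0$, multiply all $b_i$ in $w$ and $\phi$ by some $\sigma\in(0,1)$. This only increases (13). Since $\phi$ is affine in $\sigma$ and positive at $\sigma=0$, some choice puts $\phi$ in $(0,\kappa]$.

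By (11) and Lemma 7, the bound (13) is at most
$$Cnq^f(nq^\gamma)^{\phi-1}=Cn^\phi q^{\gamma\phi-\beta}.$$
The definition of $\phi$ gives $\gamma\phi<\beta-1$. So the sum over $q$ and $f<f_0$ is $O(n^\kappa)$.

**BayesUCB lower bound:** The proof that $h$ is never shown did not use the click model. On the same instances, a list without $h$ has loss at least $\epsilon^K$, and replacing one of its items by $h$ at least halves that loss. So the argument holds with $d=K$.

**Thompson sampling lower bound:** Take a trap and an $f$ with $\phi=\kappa>0$. Use the instances (8) with
$$u_k=r^{k-1}/\gamma,$$
and define $E$, regular rounds, and $H$ as before. We have $u_1+\dots+u_{k-1}+\gamma u_k=1$. Hence, for large $n$,
$$n\pi_{k-1}z_k^\gamma\le2\xi,\qquad z_{k+1}\ge3z_k.\tag{14}$$
We show that $H\le1/4$. The new difficulty is that low positions are learned slowly, and $h$ could be found in the meantime.

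For $i\in S$, let $V_{i,t}$ be the product of $x_j$ over the items $j\in S$ ranked ahead of $i$. It is nonincreasing in $X_{i,t}$. Fix a regular round. If $X_{i,t}\le c_0$ and all indices outside $S$ exceed $c_0$, then $i$ is observed with probability $V_{i,t}$. By (9) and (F4),
$$\mathbb E_t[V_{i,t}]\le C\,\mathbb P_t(i\text{ is observed}).\tag{15}$$
If $h$ is shown, let $i$ be the first item of $S$ behind it. Then $h$ is observed with probability at most $V_{i,t}$. Using (F4) and (9) again,
$$\mathbb P_t(h\text{ is observed})\le C\sum_{i\in S}\mathbb E_t[V_{i,t}X_{i,t}^\gamma]\le C\sum_{i\in S}\mathbb E_t[V_{i,t}]\,(T_{i,t}^{-\gamma}+x_i^\gamma).$$
Let $J_k$ be the expected sum of $V_{i_k,t}$ over the regular rounds. Each observation increases $T_{i,t}$ by one, so (15) yields
$$H\le Cs_0^{1-\gamma}+C\sum_{k=1}^Kz_k^\gamma J_k.\tag{16}$$

Call $i$ *inaccurate* in round $t$ if $|X_{i,t}-x_i|\ge x_i/2$. Let $J_k'$ be the part of $J_k$ from the rounds where $i_k$ is inaccurate. By (15), the rounds with $T_{i_k,t}<6C_0z_k^{-1}\log n$ contribute at most $Cz_k^{-1}\log n$. The other rounds contribute $o(1)$, by Lemma 5 and $\mathbb P(E\mid x)=\Omega(1/n)$. So $J_k'\le Cz_1^{-1}\log n$.

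Now suppose that $i_k$ is accurate. If $i_1,\dots,i_{k-1}$ are all ahead of it, then $V_{i_k,t}\le\pi_{k-1}$. Otherwise, let $i_l$ be the highest-ranked of those that are behind it. By (14), $i_l$ is inaccurate. The items of $S$ between the two are among $i_{k+1},\dots,i_K$, so $V_{i_l,t}\ge z_k\cdots z_KV_{i_k,t}$. Therefore
$$J_k\le n\pi_{k-1}+\frac{\sum_{l\le k}J_l'}{z_k\cdots z_K}\le n\pi_{k-1}+\frac{C\log n}{z_1\cdot z_k\cdots z_K}.$$
Since $u_k+\dots+u_K=r^{k-1}-r^K$, the last term times $z_k^\gamma$ is $O(n^{1/\gamma-r^K}\log n)$. This tends to zero, because $\phi>0$ implies
$$\gamma r^K=r^{K-1}(\gamma-1)>b_{i_1}\ge1 .$$
By (14) and (16), $H\le C(s_0^{1-\gamma}+\xi)+o(1)\le1/4$ for suitable $s_0$ and $\xi$.

So the expected number of regular rounds is at least $(n-t_0)/2$. When $h$ is shown, it is observed with probability at least $\pi_{K-1}$. Hence only $H/\pi_{K-1}=O(n^{1-r^{K-1}})=o(n)$ of these rounds show $h$, in expectation.

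A list without $h$ has loss at least $\pi_K$, and it contains an item with skip probability at least $z_K\ge2x_h$. So its regret is at least $\pi_K/2$. Multiplying by the probabilities of (8) and $E$, we obtain
$$R(n)=\Omega\big(n^{1-\sum_kw_ku_k}\big)=\Omega(n^\phi)$$
by (11). Lemma 8 supplies the term $\log^2n$. ∎

## 6 CHOOSING THE PRIOR

### 6.1 Synthetic Priors

The misspecification experiment of Kveton et al. (2022) has $K=3$ and true prior $\mathrm{Beta}(1,10)$. It only lowers $\beta$, so all of its configurations have $\Theta(\log^2n)$ regret. This agrees with the flattening curves that they report. Table 1 evaluates our formulas in the other direction.

| Assumed $\beta$ | $\kappa_{\rm DCTR}$ | $\kappa_{\rm TS}$ | $\kappa_{\rm UCB}$ |
|---|---|---|---|
| $\le41$ | 0 | 0 | 0 |
| 42 | 0.024 | 0.008 (at $f=21$) | 0 |
| 50 | 0.180 | 0.161 | 0.140 |
| 100 | 0.590 | 0.575 | 0.570 |

Table 1: Regret exponents for $K=3$ and true prior $\mathrm{Beta}(1,10)$.

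### 6.2 Priors from Offline Models

In practice, $P_*$ is unknown and need not be a product of betas.

**Corollary 4.** *Let* $\bar\beta=2K+1$ *for* BayesUCB *in the CM, and* $\bar\beta=K+2$ *in the other three cases. The regret is* $O(\log^2n)$ *under every true prior with a bounded joint density if and only if* $\max_i\beta_i\le\bar\beta$*.*

*Proof.* A bounded density satisfies (1) with all $b_i=1$, so the upper bounds apply with $B=K+1$. For the converse, apply Theorems 1 and 2 to the uniform true prior. ∎

Suppose that $m$ offline scores $s_j\in[0,1]$ are added to a uniform prior as soft votes, which gives $\mathrm{Beta}(1+\sum_js_j,1+\sum_j(1-s_j))$. Then $m\le K+1$ votes preserve the $\log^2n$ rate however wrong the scores are, while $m=K+2$ votes may not. BayesUCB in the CM can afford $2K$ votes.

## 7 RELATED WORK

Table 2 lists the closest Bayes regret bounds.

| Work | Setting | Prior | Bound |
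|---|---|---|---|
| Kveton et al. (2022) | DCTR, CM | Correct | $O(\sqrt{KLn}\log n)$ |
| Atsidakou et al. (2023) | BayesUCB, $K=1$ | Correct | $O(\log^2n)$ |
| Simchowitz et al. (2021) | TS, general | Total variation error $\varepsilon$ | Extra $O(\varepsilon n^2)$ |
| Azizi et al. (2023) | Gaussian TS, CM | Default Gaussian | $O(K\sqrt{Ln})$ |
| Theorems 1 and 2 | DCTR, CM | Misspecified beta | $\Theta(n^\kappa+\log^2n)$ |

Table 2: Bayes regret bounds under correct and misspecified priors.

Prior sensitivity was studied by Liu and Li (2016), Kveton et al. (2021), and Simchowitz et al. (2021). The last two give perturbation bounds, which are informative only when the error shrinks with the horizon. The change-of-measure bound of Russo and Van Roy (2014) needs a bounded ratio $dP_*/dP_0$, which fails as soon as one $\beta_i>b_i$. Azizi et al. (2023) address misspecification in OLTR by changing the algorithm. Dai et al. (2026) study TS with a misspecified model, whereas our agent's prior has full support. The closest phenomenon that we know is due to Honda and Takemura (2014): in Gaussian bandits with unknown variances, some priors give TS polynomial regret on a fixed instance. We know of no earlier threshold or exponent for misspecified priors in OLTR.

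The rate $\log^2n$ is due to Lai (1987), and Lemma 8 is a routine version of his lower bound. Bounding the regret per instance and then integrating also follows Lai (1987) and Atsidakou et al. (2023). Inequality (4) comes from Agrawal and Goyal (2013). Related frequentist analyses cover multiple plays (Komiyama et al., 2015) and triggered arms (Hüyük and Tekin, 2019). Offsetting a rare observation by a small regret, as in (12), goes back to Kveton et al. (2015) and Wang and Chen (2017). The minimax regret of the CM is $\tilde\Theta(\sqrt{Ln})$ (Vial et al., 2022). So for $\kappa>1/2$, the average regret with an overconfident prior eventually exceeds the worst-case regret with no prior.

## 8 CONCLUSIONS

Overstating the strength of a beta prior costs only a constant factor up to a sharp threshold, and the threshold grows linearly with the list length. Beyond it, we give the exact polynomial rate. Four combinations of algorithm and click model, which share one bound under a correct prior, have three different exponents under a wrong one.

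The results concern the order in $n$. The constants may be exponential in $K$ and the prior parameters. The traps involve attraction probabilities that tend to one, although only at rates such as $1-n^{-1/\beta}$. Bounds that are sharp at short horizons, and the dependent click model, are not treated here.

## A TECHNICAL LEMMAS

We use four standard facts.

- **(F1)** $\mathrm{Beta}(a,b)$ is stochastically increasing in $a$ and decreasing in $b$. For integers $a,b\ge1$, $\mathbb P(\mathrm{Beta}(a,b)\le u)=\mathbb P(\mathrm{Bin}(a+b-1,u)\ge a)$.
- **(F2)** For $Z\sim\mathrm{Beta}(a,b)$ and $\nu\ge0$, $\mathbb E[Z^\nu]\le((a+\lceil\nu\rceil)/(a+b))^\nu$. This follows from the integer moments and Jensen's inequality.
- **(F3)** For partial sums $F_s$ of i.i.d. $\mathrm{Ber}(p)$ variables, $\mathbb P(\exists s:F_s>vs)\le p/v$. This is Doob's inequality for the reverse martingale $F_s/s$.
- **(F4)** Two nonincreasing functions of one random variable have nonnegative covariance. If one of them is nondecreasing instead, the covariance is nonpositive.

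**Lemma 5.** *There is a constant* $C_0$ *such that the following holds for both algorithms, any* $x$*, any item* $i$*, any* $\epsilon\in(0,1]$*, and* $n\ge2$*. The expected number of rounds with* $T_{i,t}\ge C_0(x_i+\epsilon)\epsilon^{-2}\log n$ *and* $|X_{i,t}-x_i|\ge\epsilon$ *is at most* $n^{-2}$*.*

*Proof.* Let $s\ge C_0(x_i+\epsilon)\epsilon^{-2}\log n$ and $A=\lceil\max\{\alpha_i,\beta_i\}\rceil$. For large $C_0$, we have $s\epsilon\ge4A$, and Bernstein's inequality gives $\mathbb P(|F_{i,s}-sx_i|>s\epsilon/4)\le n^{-5}$.

Take a state with $|f-sx_i|\le s\epsilon/4$ and posterior distribution function $G$. By (F1),
$$G(x_i-\epsilon)\le\mathbb P(\mathrm{Bin}(s+A,x_i-\epsilon)>f),\qquad1-G(x_i+\epsilon)\le\mathbb P(\mathrm{Bin}(s+A,x_i+\epsilon)<f+A).$$
A left-hand side is zero when its argument is outside $(0,1)$. Each binomial has variance at most $2s(x_i+\epsilon)$ and must deviate from its mean by at least $s\epsilon/2$. So both tails are at most $n^{-5}$. Then the BayesUCB index is within $\epsilon$ of $x_i$, and so is the TS index except with probability $2n^{-5}$. The expected number of rounds is at most $n(n\cdot n^{-5}+2n^{-5})\le n^{-2}$. ∎

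**Lemma 6.** *Let* $\alpha,\beta\ge1$*, let* $0\le f\le s$ *be integers, and let* $y\in(0,1)$ *and* $\rho=(f+1)/((s+1)y)$*. Let* $G$ *and* $U$ *be the distribution functions of* $\mathrm{Beta}(\beta+f,\alpha+s-f)$ *and* $\mathrm{Beta}(f+1,s-f+1)$*. Then, with* $c$ *depending only on* $\beta$*, and* $c_f$ *only on* $\beta$ *and* $f$*:*

*(a)* $G(y)\ge c\max\{1,\rho\}^{1-\beta}U(y)$*.*

*(b) If* $\rho\le1$*, then* $G(y)\ge c$*.*

*(c) If* $\rho\ge1$*, then* $G(y)\ge c_f((s+1)y)^{\beta+f}$*.*

*(d)* $\int_0^y(y-u)\,dU(u)\le yU(y)/\max\{1,f-sy\}$*.*

*Proof.* Let $Z\sim U$ have density $g$, and let $\mu=(f+1)/(s+1)$.

(a) For $u\le\mu/8$,
$$g(2u)/g(u)\ge2^f(1-2u)^s\ge2^fe^{-4us}\ge2^fe^{-(f+1)/2}\ge0.6 .$$
So $v=\min\{y,\mu\}/8$ satisfies $U(y)\ge U(2v)\ge1.2\,U(v)$, and $\mathbb P(v<Z\le y)\ge U(y)/6$. By (F1), we may take $\alpha=1$. Then, by (F2),
$$G(y)=\frac{\mathbb E[Z^{\beta-1}\mathbb 1\{Z\le y\}]}{\mathbb E[Z^{\beta-1}]}\ge c\,(v/\mu)^{\beta-1}U(y).$$

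(b) We have $U(y)\ge U(\mu)=\mathbb P(\mathrm{Bin}(s+1,\mu)\ge f+1)\ge1/2$, because an integer mean of a binomial is its median (Kaas and Buhrman, 1980). Now apply (a).

(c) Let $v=y/(2f+2)$, so that $(s+1)v\le1/2$. By (F1),
$$U(y)\ge U(v)\ge\binom{s+1}{f+1}v^{f+1}(1-v)^{s+1}\ge\frac12\Big(\frac{(s+1)v}{f+1}\Big)^{f+1}.$$
Now apply (a).

(d) The integral equals $\int_0^yU(u)\,du$, which is at most $yU(y)$. If $\lambda=(f-sy)/y>0$, then on $(0,y]$ we have $g'(u)/g(u)=(f-su)/(u(1-u))\ge\lambda$. Integrating $g'\ge\lambda g$ twice gives $U(y)\ge\lambda\int_0^yU(u)\,du$. ∎

**Lemma 7.** *Let* $\gamma>1$*,* $r=1-1/\gamma$*, and* $w_1,\dots,w_K\ge1$*. Suppose that* $\Lambda=\gamma^{-1}\sum_kr^{k-1}w_k<1$*. Then there is a finite* $C$ *such that, for all* $A>0$ *and* $\zeta_k=Az_1\cdots z_{k-1}z_k^\gamma$*,*
$$\int_{(0,\infty)^K}\frac{\prod_kz_k^{w_k-1}}{\max\{1,\zeta_1,\dots,\zeta_K\}}\,dz=CA^{-\Lambda}.$$

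*Proof.* Let $\Lambda_{K+1}=0$ and $\Lambda_k=r\Lambda_{k+1}+(1-r)w_k$, so that $\Lambda_1=\Lambda$. If some $\Lambda_k\ge1$, the recursion would give $\Lambda_1\ge1$. Hence all $\Lambda_k<1$, and
$$\lambda_k=\Lambda_k-\Lambda_{k+1}=(w_k-\Lambda_{k+1})/\gamma>0 .$$
Since $\gamma\lambda_k+\Lambda_{k+1}=w_k$, we have $\prod_kz_k^{w_k}=A^{-\Lambda}\prod_k\zeta_k^{\lambda_k}$. The map $\log z\mapsto\log\zeta$ is affine with determinant $\gamma^K$. So the integral equals
$$\gamma^{-K}A^{-\Lambda}\int_{(0,\infty)^K}\frac{\prod_k\zeta_k^{\lambda_k-1}}{\max\{1,\max_k\zeta_k\}}\,d\zeta .$$
The numerator integrates to $v^\Lambda/\prod_k\lambda_k$ over $\{\max_k\zeta_k\le v\}$. So the last integral equals $1/((1-\Lambda)\prod_k\lambda_k)$. ∎

**Lemma 8.** *In both click models, every policy has* $R(n)=\Omega(\log^2n)$*.*

*Proof.* Let $x_i\in[1/8,1/4]$ for $i<K$, let $x_K\in[0.45,0.55]$, and let $x_i\in[3/4,7/8]$ for $i>K+1$. For $\Delta\in[n^{-1/4},0.1]$, consider the two instances $x_{K+1}=x_K\pm\Delta$, with laws $\mathbb P_\pm$ and regrets $R_\pm$.

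Let $N$ be the number of rounds that show item $K+1$. Then $R_+\ge c\Delta\,\mathbb E_+[N]$ and $R_-\ge c\Delta\,\mathbb E_-[n-N]$. The chain rule gives $D=\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\Delta^2\mathbb E_+[N]$.

If $D\ge\frac14\log n$, then $R_+\ge c\Delta^{-1}\log n$. Otherwise, the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
$$\mathbb P_+(N\ge n/2)+\mathbb P_-(N<n/2)\ge e^{-D}/2 .$$
So $R_++R_-\ge c\Delta n^{3/4}\ge c\Delta^{-1}n^{1/4}$. In both cases, $R_++R_-\ge c\Delta^{-1}\log n$. The density of $P_*$ is bounded below on these instances, and integrating over them proves the claim. ∎
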